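# Utilitarian Algorithm Configuration with a Prover Who May Lie

Claude

*Autonomous unpublished manuscript*

## Abstract

Someone reports the runtimes of $n$ algorithms on a benchmark and names a winner. How much solver time does a skeptic need to confirm that the winner has nearly optimal expected utility? We determine this time up to a universal constant for every finite benchmark, utility function, runtime table and error probability $\delta\le 1/4$. The answer comes from the skeptic's check of Graham, Leyton-Brown and Roughgarden, averaged over exponentially distributed captimes. One message from the prover achieves it, and the lower bound allows arbitrary interaction. For large benchmarks and small $\delta$ we also find the exact leading constant on every input. The worst-case time is asymptotic to $(n-1)R\ln(1/\delta)$, where $R$ is the mean of an exponential runtime whose expected utility equals the tolerance $\epsilon$. For log-Laplace utility, verification takes time nearly linear in $1/\epsilon$, while unaided configuration takes at least quadratic time.

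## 1 Introduction

Utilitarian configuration procedures use capped runs to find an algorithm whose expected utility is provably close to the best (Graham et al., 2023b; Graham and Leyton-Brown, 2025; Graham et al., 2026). Their guarantees persuade only those who trust the runs. A customer who outsources tuning, or a referee reading a solver comparison, may not trust them and may be unable to afford repeating them.

Graham et al. (2023b) introduce a prover and a skeptic in order to bound captimes from below. Their prover reveals truncated runtime CDFs, and their skeptic checks that one algorithm's lower bound is within $\epsilon$ of every other algorithm's upper bound. That skeptic doubts the unseen tails but believes everything it is shown. We ask what happens when the prover can lie, and the skeptic must pay for every second of runtime it inspects.

Spot checking is known to be cheaper than estimation when queries have unit cost. A claimed table can be checked with about $1/\epsilon$ queries, while estimating its mean takes about $1/\epsilon^2$. This idea appears in proofs of proximity (Rothblum et al., 2013), PAC verification (Goldwasser et al., 2021) and benchmark certification (Sarkar and Baichoo, 2026). Sui and Tang (2026) study the cheapest zero-error certificate for a score table. The quantity we study is a version of randomized certificate complexity (Aaronson, 2008) with priced queries (Charikar et al., 2002).

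The closest techniques come from election and financial audits, from which we borrow weighted sampling and martingale tests (Aslam et al., 2008; Stark, 2009; Shekhar et al., 2023). Aslam et al. also express the optimal audit of unequal precincts as a linear program of exponential size. Our skeptic faces a further choice, because the captime determines both what an inspection costs and which lies it can expose. We know of no earlier characterization of verification time for capped runs.

This paper gives three. The first holds up to a universal constant on every finite table. The second gives the exact leading constant for each table as the benchmark grows. The third gives the exact worst-case leading constant for each utility function. All rest on the same picture. Suppose that errors in the report occur at rate $1/R$ per second of solver time, making the winner hang and its rivals finish early. A skeptic who spends time $T$ then sees no error with probability about $e^{-T/R}$, however it divides that time. We show that such errors are essentially the hardest to detect, and that the skeptic should respond by discounting a test of length $s$ by $e^{-s/R}$.

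## 2 Setup

The utility function $u$ is non-increasing and left-continuous, with $u(0)=u(0^+)=1$ and $u(\infty)=\lim_{t\to\infty}u(t)=0$. Following Graham et al. (2023a), we write $u(t)=\Pr(K\ge t)$ for a random deadline $K\in(0,\infty)$.

There are $n\ge2$ algorithms and $N$ instances, with known weights $p_j>0$ summing to one. A *table* lists the runtimes $t_{ij}\in(0,\infty]$. Runs are reproducible, so any random seed is part of the instance. A run with captime $\kappa<\infty$ costs $\min(t_{ij},\kappa)$. It reveals $t_{ij}$ if $t_{ij}\le\kappa$ and otherwise times out. Algorithm $i$ has utility $U_i=\sum_jp_ju(t_{ij})$, and it is *$\epsilon$-optimal* if $U_i\ge\max_kU_k-\epsilon$.

Throughout, $\epsilon\in[0,1)$, $\delta\in(0,1/4]$ and $L=\ln(1/\delta)>1$. We write $X$ for an exponential variable with mean one and $\|\cdot\|$ for the $\ell_1$ norm.

**Definition 1 (verification time).** A *skeptic* is a randomized procedure that exchanges messages with a prover, does runs adaptively, and then returns an algorithm or rejects. It is *sound* if, for every table and every prover strategy, it returns an algorithm that is not $\epsilon$-optimal with probability at most $\delta$. The *verification time* $T^*(t)$ is the infimum of the expected cost of the skeptic's runs on $t$. The infimum ranges over all sound skeptics and all provers for which an algorithm is returned on $t$ with probability one.

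Only solver time is charged. The skeptic in this infimum may be designed for the particular table $t$, but it must be sound on all tables.

We break a table into claims that single runs can settle. A *fast claim* $(i,j,s)$ asserts $t_{ij}\le s$, and a *slow claim* $(i,j,s)$ asserts $t_{ij}>s$. We call $s$ the *length* of the claim, since a run with captime $s$ settles it. A table defines two measures for each algorithm $i$:

- $\nu_i^-$ puts mass $p_ju(t_{ij})$ on the fast claim $(i,j,t_{ij})$, for each finite $t_{ij}$.
- $\nu_i^+$ puts mass $p_j\Pr(K\in ds)$ on the slow claim $(i,j,s)$, for each $s<t_{ij}$.

For a vector of captimes $z\in[0,\infty]^N$, let
$$LB_i(z)=\nu_i^-\{(i,j,s):s\le z_j\},\qquad UB_i(z)=1-\nu_i^+\{(i,j,s):s\le z_j\}.$$
A scalar in place of $z$ denotes a constant vector. An instance with $t_{ij}\le z_j$ contributes $p_ju(t_{ij})$ to both bounds. Any other instance contributes $0$ to $LB_i$ and $p_ju(z_j^+)$ to $UB_i$. For continuous $u$ and scalar $z$, these are the bounds of Graham et al. (2023b, Section 3.2).

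Our first lemma limits how much of a report can be true.

**Lemma 1.** *Build $\nu_i^-$ and $\nu_i^+$ from any reported table, and let $U_i$ be the true utility. The true claims have $\nu_i^-$-mass at most $U_i$ and $\nu_i^+$-mass at most $1-U_i$.*

*Proof.* Let $t$ be the true table. A true fast claim of length $s$ has mass $p_ju(s)\le p_ju(t_{ij})$. The true slow claims about instance $j$ have mass at most $p_j\Pr(K<t_{ij})=p_j(1-u(t_{ij}))$. Sum over $j$. ∎

Our second lemma gives a spot check that stops according to time spent.

**Lemma 2.** *Let $\nu$ be a nonzero finite measure on claims, let $c$ give each claim a charge in $(0,D]$, and let $R>0$. Put $W=\int e^{-c/R}\,d\nu$. Draw claims independently from $e^{-c/R}\nu/W$ until their total charge reaches $RL$. The total charge is then at most $RL+D$. If the true claims have $\nu$-mass at most $W$, then all drawn claims are true with probability at most $\delta$.*

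*Proof.* The last draw overshoots by at most $D$. For each draw, the variable $\mathbf 1\{\text{true}\}e^{c/R}$ has mean $\nu(\text{true})/W\le1$. The running product of these variables is therefore a nonnegative supermartingale starting at one. If all drawn claims are true, it reaches $e^L$. By Ville's inequality, this has probability at most $e^{-L}$. ∎

Our third lemma underlies all the lower bounds. It adapts the counterexample argument of Graham et al. (2023b, Lemma 5). In an execution on table $t$, let $\hat a$ be the output. Let $B_{ij}$ be the duration of the longest run of $i$ on $j$, or zero if there is none. For an array $z\in[0,\infty]^{n\times N}$ with rows $z_k$, put
$$A_i(z)=\{a\ne i: LB_a(z_a)<UB_i(z_i)-\epsilon\}.$$

**Lemma 3.** *Fix a sound skeptic, a prover, a table and an algorithm $i$. If $z$ is a random array independent of the execution, then $\Pr[B\le z\text{ and }\hat a\in A_i(z)]\le\delta$.*

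*Proof.* It suffices to treat a fixed $z$. Form a table $t'$ by changing only the entries with $t_{kj}>z_{kj}$. Set them to $z_{ij}+\eta$ in row $i$ and to $\infty$ in other rows. Then $U'_a=LB_a(z_a)$ for $a\ne i$, and $U'_i\to UB_i(z_i)$ as $\eta\downarrow0$. For small $\eta$, no member of $A_i(z)$ is $\epsilon$-optimal in $t'$.

Use the same prover strategy and the same coins on both tables. If $B\le z$ on $t$, then every run on a changed entry has captime at most $z_{kj}$ and times out in both tables. The two executions therefore coincide, and soundness on $t'$ gives the bound. ∎

## 3 Verification Procedures

Section 3.1 presents a procedure that is optimal up to a constant on every table. Section 3.2 finds the exact constant for large benchmarks, and Section 3.3 treats the worst case. We call the recommended algorithm the *champion* and the others its *rivals*. The remaining proofs are in Appendix A.

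### 3.1 Discounted Audit

For a time budget $\tau\ge0$, define the random captime
$$Z_\tau=\tau\min(1,X/L).$$

**Definition 2 (certificate).** A *certificate* consists of a champion $a$ and, for each algorithm $i$, base captimes $b_i\in[0,\infty)^N$ and a budget $\tau_i\ge0$. Its *price* is $\sum_i(\|b_i\|+\tau_i)$. It is *valid* for a table if
$$\mathbb E\,LB_a(b_a+Z_{\tau_a})\ \ge\ \mathbb E\,UB_i(b_i+Z_{\tau_i})-\epsilon\qquad\text{for all }i\ne a.\tag{1}$$
Let $V(t)$ be the infimum price of a valid certificate for $t$.

The base captimes describe runs that the skeptic always repeats. The budgets pay for spot checks beyond them. A budget $\tau_i$ extends all $N$ captimes of algorithm $i$ in (1), yet it is paid for only once.

> **Algorithm 1: Discounted Audit**
>
> **Inputs:** a reported table $\hat t$ and a certificate, both from the prover.
>
> 1. Reject unless the certificate is valid for $\hat t$. Build the claim measures from $\hat t$.
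> 2. For each algorithm $i$:
>    - Take $\nu_i^-$ if $i=a$, and $\nu_i^+$ otherwise. Give claim $(i,j,s)$ the charge $c=s-b_{ij}$.
>    - Restrict the measure to $0<c\le\tau_i$. If it is nonzero, draw claims as in Lemma 2 with $R=\tau_i/L$.
>    - Run $i$ once on each instance $j$. The captime is the maximum of $b_{ij}$ and the lengths drawn for $j$. Skip runs with captime zero.
> 3. Reject if a run shows the champion to be slower than reported, or a rival to be faster than reported. Otherwise return $a$.

**Theorem 1.** *Discounted Audit is sound, and its cost never exceeds twice the certificate's price. Given the true table and a valid certificate, it always returns the champion.*

A matching lower bound must address small benchmarks. Lemma 3 controls the *probability* that the check fails at random captimes, whereas (1) concerns *expectations*. When a few instances carry much of the weight, concentration does not connect the two. The next lemma connects them at the cost of slightly larger base captimes. It applies to both $LB_i$ and $1-UB_i$.

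**Lemma 4.** *Let $H(z)=\sum_jh_j(z_j)$, with each $h_j$ non-decreasing and right-continuous. Let $\tau>0$, and let $\mathbf Z$ have independent coordinates distributed as $Z_\tau$. For every $B\in[0,\infty)^N$ there is $b\in[0,\infty)^N$ with $\|b\|\le\|B\|+2\tau$ and*
$$\Pr\big[H(B+\mathbf Z)\le \mathbb E\,H(b+Z_\tau)\big]\ge 1/13.$$

This leads to our main result.

**Theorem 2.** *There is a universal constant $C$ with the following property. If a sound skeptic, with any prover, returns an algorithm on $t$ with probability at least $0.9$, then its expected cost on $t$ is at least $V(t)/C$. Consequently, for every table,*
$$V(t)/C\ \le\ T^*(t)\ \le\ 2V(t).$$

The constant does not depend on $u,n,N,p,\epsilon$ or $\delta$. Thus interaction, adaptive runs and occasional rejection of an honest prover together save at most a constant factor. With equal weights, $V$ depends only on the individual runtime CDFs. Correlation between algorithms then changes the verification time by at most a constant factor as well.

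### 3.2 Stratified Audit

Let $t^{(m)}$ be the table in which each instance $j$ is replaced by $m$ instances of weight $p_j/m$ with the same runtimes. Soundness is still required on all tables, so the skeptic cannot assume that the copies agree. In this subsection, integrals against $\nu_i^\pm$ are over claim lengths $s$ and do not depend on $m$.

An *attack* on champion $a$ consists of a set $I$ of rivals, scales $R_i>0$, and functions $\beta_i\ge0$ with $\sum_{i\in I}\beta_i(s)\le1$, such that
$$\int e^{-\beta_i(s)s/R_i}\,d\nu_a^-+\int e^{-s/R_i}\,d\nu_i^+<1-\epsilon\qquad\text{for all }i\in I.\tag{2}$$
Its *value* is $\sum_{i\in I}R_i$. A run of the champion provides evidence against all rivals at once, and $\beta_i(s)$ is the share of its cost assigned to rival $i$.

Let $\Gamma_a$ be the supremum value of an attack on $a$, and let $\Gamma=\min_a\Gamma_a$. Since $\nu_a^-$ has finite support, multiplying (2) by $R_i$ expresses $\Gamma_a$ as a finite-dimensional convex program.

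**Theorem 3.** *For $\delta<1/n$,*
$$\liminf_{m\to\infty}T^*(t^{(m)})\ge\Gamma\ln\frac1{n\delta}.$$
*For every $\gamma>\Gamma$ there is $D<\infty$, independent of $m$ and $\delta$, such that $T^*(t^{(m)})\le\gamma L+D$. Hence $T^*(t^{(m)})/L$ tends to $\Gamma$ as first $m\to\infty$ and then $\delta\to0$, whether the inner limit is taken as an upper or a lower limit.*

The upper bound groups claims by length and tests a fixed number from each group. The duality between tests and attacks is in the tradition of Chernoff (1959).

For two algorithms the best share is $\beta\equiv1$, which gives
$$\Gamma=\inf\big\{R>0:\ \mathbb E\,LB_a(RX)\ge\mathbb E\,UB_i(RX)-\epsilon\ \text{ for some }a\ne i\big\}.$$
That is, the verification time per unit of $\ln(1/\delta)$ is the smallest mean of an exponential captime at which the original skeptic's check passes on average.

### 3.3 Pairwise Audit

Now let $\epsilon>0$. The function $R\mapsto\mathbb E\,u(RX)=1-\mathbb E\,e^{-K/R}$ decreases continuously and strictly from one to zero. Define $R_u(\epsilon)$ by
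$$\mathbb E\,u\big(R_u(\epsilon)X\big)=\epsilon.$$
Let $T^{\max}$ be the supremum of $T^*$ over all benchmarks and tables with $n$ algorithms.

> **Algorithm 2: Pairwise Audit**
>
> **Inputs:** a reported table; numbers $R,D>0$ such that $Z=\min(RX,D)$ satisfies $\mathbb E\,u(Z)\le\epsilon$.
>
> 1. Choose $a$ to maximize $\mathbb E\,LB_a(Z)$ in the reported table.
> 2. For each $i\ne a$, restrict $\nu_a^-+\nu_i^+$ to lengths at most $D$. Draw claims as in Lemma 2, with charge equal to length, and test them.
> 3. Return $a$ if every tested claim is true. Otherwise reject.

**Theorem 4.** *Pairwise Audit is sound, always accepts a true report, and costs at most $(n-1)(RL+D)$. Moreover,*
$$T^{\max}\ge R_u(\epsilon)\big((n-1)L-1\big).$$
*Consequently, $T^{\max}\sim(n-1)R_u(\epsilon)\ln(1/\delta)$ as $\delta\to0$.*

The result extends to a stream of random instances, with a prover who does only capped runs.

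**Corollary 1.** *Let $R=R_u(\epsilon/4)$, and let the skeptic draw $\lceil8\epsilon^{-2}\ln(2n/\delta)\rceil$ independent instances from any distribution. A prover who runs each algorithm on them with captime $R$ can always convince a skeptic whose cost is at most $(n-1)R(L+1)$. Against any prover, that skeptic returns an algorithm that is not $\epsilon$-optimal for the distribution with probability at most $2\delta$.*

## 4 Examples

The following are calculations from the theorems; we ran no experiments.

**Counting Solved Instances.** Let $u(t)=\mathbf 1\{t\le D\}$ and $\epsilon=0$. Suppose two algorithms have runtimes in $\{D,\infty\}$, and their solved fractions differ by $\Delta>0$. For the better algorithm, (2) reads $(1+\Delta)e^{-D/R}<1$. Thus $\Gamma=D/\ln(1+\Delta)$.

**Ordinary Confidence Levels.** Take the uniform utility $u(t)=\max(0,1-t/60)$ used by Graham et al. (2023b), with $t$ in seconds. Let $n=100$, $\epsilon=0.01$ and $\delta=0.05$. Then $R_u(\epsilon)\approx2980$, and Pairwise Audit may use $R=3000$ and $D=60$. Theorem 4 places the worst-case verification time between 244 and 249 CPU hours.

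**What the Prover Saves.** If $\mathbb EK<\infty$, then $R_u(\epsilon)\sim\mathbb EK/\epsilon$ as $\epsilon\to0$. The log-Laplace utility of Graham et al. has $u(t)=30/t$ for $t\ge60$, which gives $R_u(\epsilon)\sim30\epsilon^{-1}\ln(1/\epsilon)$. The skeptic of Corollary 1 then spends $O(n\epsilon^{-1}\ln(1/\epsilon)L)$. The worst-case bound for their Utilitarian Procrastination procedure is $\widetilde O(n\epsilon^{-3})$.

No unaided procedure can match this skeptic. For small $\epsilon$ and $\delta$, finding an $\epsilon$-optimal arm among $n$ Bernoulli arms takes $\Omega(n\epsilon^{-2}L)$ expected pulls in the worst case (Mannor and Tsitsiklis, 2004, Theorem 1). Independent runtimes in $\{60,\infty\}$ encode such arms, and each informative run costs at least 60 seconds.

## 5 Conclusion

We have characterized the solver time needed to verify a utilitarian recommendation from an untrusted source. The check of Graham et al. (2023b) continues to govern the problem when the prover may lie, provided that it is averaged over exponential captimes.

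The constant in Theorem 2 is large (our proof gives $C=128{,}000$), and the exact constants in Theorems 3 and 4 are asymptotic. We also assume reproducible runs. An honest prover can allow for bounded timing noise in Discounted Audit by overstating the champion's runtimes and understating the rivals'. Optimal verification under general noise, or with a limit on the length of the report, remains open.

## Appendix A: Deferred Proofs

### Theorem 1 (Discounted Audit)

*Proof.* A true report is never contradicted. Each captime exceeds $b_{ij}$ by at most the total charge drawn for $(i,j)$. By Lemma 2, algorithm $i$ therefore costs at most $\|b_i\|+2\tau_i$.

For soundness, fix a message that passes Step 1, and suppose the true utilities satisfy $U_a<U_i-\epsilon$ for some $i$. By (1), at least one of the following holds, where the bounds are computed from the report:
$$U_a<\mathbb E\,LB_a(b_a+Z_{\tau_a}),\qquad 1-U_i<1-\mathbb E\,UB_i(b_i+Z_{\tau_i}).$$
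Fix one that holds, and let $\nu$ and $\tau$ be the corresponding measure and budget. The probability that $Z_\tau\ge c$ is one for $c\le0$, is $e^{-Lc/\tau}$ for $0<c\le\tau$, and is zero otherwise. Lemma 1 thus gives
$$\nu(\text{true})<\nu(c\le0)+W,\qquad\text{where } W=\int_{0<c\le\tau}e^{-Lc/\tau}\,d\nu.$$
The runs settle all claims with $c\le0$, so the skeptic rejects if any of them is false. Otherwise the true claims with $0<c\le\tau$ have mass less than $W$. In particular $W>0$, and Lemma 2 bounds the acceptance probability by $\delta$. ∎

### Lemma 4 (from probability to expectation)

We use Theorem 1 of Feige (2006). If $Q$ is a sum of independent nonnegative random variables, each with mean at most one, then for every $\alpha>0$,
$$\Pr[Q<\mathbb EQ+\alpha]\ge\min\{\alpha/(1+\alpha),\,1/13\}.$$

*Proof.* Replacing $h_j$ by $h_j(B_j+\cdot)$, we may assume $B=0$. Define
$$d_j(x)=h_j(\tau)-h_j(\min(x,\tau)).$$
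This function is nonnegative, non-increasing, right-continuous, and zero for $x\ge\tau$. Write $\mathbf Z_j=\min(X_j,\tau)$, where the $X_j$ are independent exponentials with mean $\tau/L$. Then
$$h_j(\mathbf Z_j)=h_j(\tau)-d_j(X_j),\qquad h_j(b_j+\mathbf Z_j)\ge h_j(\tau)-d_j(b_j+X_j).$$
It therefore suffices to find $b$ with $\|b\|\le2\tau$ and
$$\Pr\Big[\sum_jd_j(X_j)\ge\sum_j\mathbb E\,d_j(b_j+X_j)\Big]\ge1/13.\tag{3}$$

Let $|\cdot|$ denote the length of an interval. If $\sum_j|\{d_j>0\}|\le\tau$, take $b_j=|\{d_j>0\}|$. The expectations in (3) then vanish, and we are done.

Otherwise let $w$ be the smallest number with $\sum_j|\{d_j>w\}|\le\tau$. This sum is right-continuous in $w$, so $w$ exists and is positive. Taking left limits gives $\sum_j|\{d_j\ge w\}|\ge\tau$. We can thus choose numbers $x_j$ between $|\{d_j>w\}|$ and $|\{d_j\ge w\}|$ with $\sum_jx_j=\tau$. They satisfy $d_j\ge w$ on $[0,x_j)$ and $d_j\le w$ on $[x_j,\infty)$.

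Put
$$Y_j=\min(w,d_j(X_j)),\qquad y_j=\mathbb E\,d_j(x_j+X_j)\le w,\qquad q_j=1-e^{-Lx_j/\tau}.$$
Memorylessness gives $\mathbb EY_j=y_j+q_j(w-y_j)$. Also $\sum_jq_j\ge1-e^{-L}\ge1/2$.

Let $k$ maximize $y_k$. Set $b_k=\tau$, and set $b_j=x_j$ for $j\ne k$. Then $\|b\|\le2\tau$ and
$$\sum_j\mathbb EY_j-\sum_j\mathbb E\,d_j(b_j+X_j)=y_k+\sum_jq_j(w-y_j)\ge y_k+\frac{w-y_k}2\ge\frac w2.$$
Apply Feige's inequality to the variables $1-Y_j/w$ with $\alpha=1/2$. With probability at least $1/13$, we get $\sum_jY_j>\sum_j\mathbb EY_j-w/2$. Since $d_j(X_j)\ge Y_j$, this proves (3). ∎

### Theorem 2 (optimality on every table)

*Proof.* The upper bound is Theorem 1. For the lower bound, we may assume that the expected cost is finite. Let $T_i$ be any number larger than the expected time spent on algorithm $i$. Put
$$T=\sum_iT_i,\qquad M=16{,}000,\qquad \sigma=MT,\qquad \tau_i=MT_i.$$

*Step 1: a candidate certificate.* Define
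$$\phi_k=\max_{\|b\|\le3\sigma}\mathbb E\,LB_k(b+Z_\sigma),\qquad \psi_i=\min_{\|b\|\le3\tau_i}\mathbb E\,UB_i(b+Z_{\tau_i}),$$
where $b\ge0$. The extrema are attained, because non-decreasing right-continuous functions are upper semicontinuous.

If some algorithm is returned with probability at least $0.45$, let $A$ consist of one such algorithm. Otherwise let $A$ contain all algorithms. Choose $a\in A$ to maximize $\phi_a$. In both cases,
$$\Pr[\hat a\in A\setminus\{i\}]\ge0.45\qquad\text{for every }i\ne a.$$

We will show that $\phi_a\ge\psi_i-\epsilon$ for all $i\ne a$. The optimizing vectors then form a valid certificate, with budget $\sigma$ for $a$ and $\tau_i$ for each rival. Its price is at most $4\sigma+4\sum_i\tau_i=8MT$. Letting $T$ decrease to the expected cost proves the theorem with $C=8M$.

*Step 2: random errors that the skeptic misses.* Suppose that $\phi_a<\psi_i-\epsilon$ for some $i\ne a$. Call an execution *good* if
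$$\hat a\in A\setminus\{i\},\qquad\|B_i\|\le20T_i,\qquad\sum_{k\ne i}\|B_k\|\le20T.$$
By Markov's inequality, an execution is good with probability at least $0.35$.

Draw an array $z$ with independent entries, independently of the execution. Each entry in row $i$ is the minimum of 40 independent copies of $Z_{\tau_i}$. Each other entry is the minimum of 40 independent copies of $Z_\sigma$. An entry with budget $\tau$ is thus an exponential of rate $40L/\tau$, capped at $\tau$. In a fixed good execution, every entry of $B$ is below the corresponding cap, so
$$\Pr[z\ge B]\ge\exp\Big(-\frac{40L\cdot20T_i}{\tau_i}-\frac{40L\cdot20T}{\sigma}\Big)=\delta^{0.1}.$$

*Step 3: the missed errors change the answer.* Keep the good execution fixed and condition on $z\ge B$. By memorylessness, we can couple $z_{\hat a}$ with independent vectors $\mathbf Z^1,\dots,\mathbf Z^{40}$ so that $z_{\hat a}\le B_{\hat a}+\mathbf Z^r$ for every $r$. Here each $\mathbf Z^r$ has independent coordinates distributed as $Z_\sigma$.

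Since $\|B_{\hat a}\|\le\sigma$, Lemma 4 gives $LB_{\hat a}(B_{\hat a}+\mathbf Z^r)\le\phi_{\hat a}$ with probability at least $1/13$ for each $r$. By monotonicity,
$$LB_{\hat a}(z_{\hat a})\le\phi_{\hat a}\le\phi_a$$
except with probability $(12/13)^{40}<0.05$. The same argument for $1-UB_i$ gives $UB_i(z_i)\ge\psi_i$ except with probability $0.05$. Hence $\hat a\in A_i(z)$ with conditional probability at least $0.9$.

Lemma 3 now yields $\delta\ge0.35\cdot0.9\cdot\delta^{0.1}$, or $\delta^{0.9}\ge0.315$. But $\delta^{0.9}\le4^{-0.9}<0.29$, a contradiction. ∎

### Theorem 3 (the exact constant)

*Proof of the lower bound.* Fix $0\le\gamma<\Gamma$. For each champion $a$, fix an attack of value at least $\gamma$, and set $\beta_i(\infty)=0$. Consider any skeptic and prover admitted by Definition 1 for $t^{(m)}$, and let $q_a=\Pr[\hat a=a]$.

For a rival $i$ in the attack on $a$, draw an array $z$ with independent entries as follows:

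- Entries in row $i$ are exponential with rate $1/R_i$.
- Entry $(a,j)$ is exponential with rate $\beta_i(t_{aj})/R_i$, where rate zero means $\infty$.
- All other entries are $\infty$.

The mean of $LB_a(z_a)+1-UB_i(z_i)$ is the left side of (2), and its variance is at most $2/m$. Therefore $\Pr[a\notin A_i(z)]\le\eta_m$, where $\eta_m\to0$ can be chosen independently of $a$, $i$ and the skeptic.

Put $C_i=\|B_i\|+\sum_j\beta_i(t_{aj})B_{aj}$. Given the execution, $\Pr[z\ge B]=e^{-C_i/R_i}$. By Lemma 3,
$$\mathbb E\big[\mathbf 1\{\hat a=a\}e^{-C_i/R_i}\big]\le\delta+\eta_m.$$
When $q_a>0$, Jensen's inequality gives
$$\mathbb E[C_i\mid\hat a=a]\ge R_i\ln\frac{q_a}{\delta+\eta_m}.$$

The shares sum to at most one, so $\sum_{i\in I}C_i$ is at most the total cost. The expected cost given $\hat a=a$ is therefore at least $\gamma\ln(q_a/(\delta+\eta_m))$; this is trivial if the logarithm is negative. Average over $a$, using $\sum_aq_a\ln q_a\ge-\ln n$. Then let $m\to\infty$ and $\gamma\uparrow\Gamma$. ∎

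*Proof of the upper bound.* Fix $a$ with $\Gamma_a<\gamma$.

*Step 1: group the claims.* Group the champion's claims of positive mass by their exact lengths.

For a rival $i$, let $G(s)$ be the $\nu_i^+$-mass of claims of length at most $s$. Given $\eta>0$, take the grid points $\min\{s:G(s)\ge k\eta\}$ for integers $k\ge1$ with $k\eta<G(\infty)$. Round each length up to a grid point, discard claims beyond the last point, and group by rounded length. This lowers $G$ by at most $\eta$ everywhere. It thus lowers $\int e^{-s/R}d\nu_i^+=\mathbb E\,G(RX)$ by at most $\eta$ for every $R$.

We obtain a finite set $\Omega$ of groups $\omega$, with masses $\mu_\omega>0$ and lengths $c_\omega>0$. Let $\Omega_k$ be the set of groups of algorithm $k$. For $i\ne a$, define
$$\mathcal Y_i=\Big\{y\in[0,\infty)^\Omega:\sum_{\omega\in\Omega_a\cup\Omega_i}\mu_\omega e^{-y_\omega}<1-\epsilon\Big\}.$$
Each $\mathcal Y_i$ is nonempty, convex, and closed under increasing coordinates. Let $\mathcal Y$ be the convex hull of their union.

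*Step 2: for some $\eta$, we have $c/\gamma\notin\mathcal Y$.* Suppose otherwise. For every $\eta$ we can then write $c=\sum_{i\ne a}R_iy^i$, with $y^i\in\mathcal Y_i$, $R_i\ge0$ and $\sum_iR_i=\gamma$.

For $\omega\in\Omega_a$, set $\beta_i(c_\omega)=R_iy^i_\omega/c_\omega$. These shares sum to one. If $R_i>0$, then $y^i_\omega\le c_\omega/R_i$ on $\Omega_i$, so the left side of (2) is less than $1-\epsilon+\eta$.

Let $\eta\to0$ along a subsequence on which the finitely many scales and shares converge. Let $I$ be the set of rivals whose limiting scale is positive. The limiting scales sum to $\gamma$, and (2) holds on $I$ with weak inequality.

For $i\in I$, consider
$$\Phi_i(\lambda)=\int e^{-\lambda\beta_i(s)s}\,d\nu_a^-+\int e^{-\lambda s}\,d\nu_i^+.$$
We have $\Phi_i(0)>1-\epsilon$. Otherwise the single rival $i$, with share one and any scale, would be an attack, and $\Gamma_a$ would be infinite. Since $\Phi_i(1/R_i)\le1-\epsilon$, the Laplace transform $\Phi_i$ is non-constant and hence strictly decreasing. Shrinking all scales slightly therefore gives an attack of value greater than $\Gamma_a$, a contradiction.

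*Step 3: the audit.* Fix $\eta$ as in Step 2. By separation, there is $x\ne0$ with $x\cdot y\ge x\cdot c/\gamma$ for all $y\in\mathcal Y$. Since $\mathcal Y$ is closed under increasing coordinates, $x\ge0$. Scale $x$ so that $x\cdot c=\gamma$. Then $x\cdot y\ge1$ on $\mathcal Y$.

The skeptic builds the claims from $t^{(m)}$. It draws $\lceil Lx_\omega\rceil$ claims independently from each group, in proportion to mass, and tests them. It returns $a$ if all are true, and otherwise rejects. It always accepts on $t^{(m)}$, and it costs at most $\gamma L+D$, where $D=\sum_\omega c_\omega$.

Now suppose the true table has $U_a<U_i-\epsilon$. Let $g_\omega$ be the fraction of the mass of group $\omega$ that is true. By Lemma 1,
$$\sum_{\omega\in\Omega_a\cup\Omega_i}\mu_\omega g_\omega\le U_a+1-U_i<1-\epsilon.$$
Raise any zero $g_\omega$ slightly, keeping the sum below $1-\epsilon$. Then $y=-\ln g$ lies in $\mathcal Y_i$. The acceptance probability is at most $e^{-Lx\cdot y}\le\delta$. ∎

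### Theorem 4 (the worst case)

*Proof.* Every table satisfies $UB_i(\kappa)\le LB_i(\kappa)+u(\kappa)$. By the choice of $a$, each rival satisfies
$$\mathbb E\,LB_a(Z)+1-\mathbb E\,UB_i(Z)\ge1-\mathbb E\,u(Z)\ge1-\epsilon.$$
The left side is the normalizer $W$ in the test for rival $i$. If in truth $U_a<U_i-\epsilon$, then by Lemma 1 the true claims in that test have mass less than $1-\epsilon\le W$. Lemma 2 gives soundness and the cost bound. A true report passes every test.

For the lower bound, take $m$ equally weighted instances and let every runtime be infinite. Consider any skeptic and prover admitted by Definition 1, and let $q_i=\Pr[\hat a=i]$. Fix $0<r<R_u(\epsilon)$ and an algorithm $i$. Let row $i$ of $z$ contain independent exponentials with mean $r$, and let all other entries be $\infty$.

All lower bounds $LB_a$ are zero, while $UB_i(z_i)$ converges in probability to $\mathbb E\,u(rX)>\epsilon$. Hence $A_i(z)$ contains every $a\ne i$, except with probability $\eta_m\to0$. Lemma 3 gives
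$$\mathbb E\big[\mathbf 1\{\hat a\ne i\}e^{-\|B_i\|/r}\big]\le\delta+\eta_m,$$
and Jensen's inequality gives
$$\mathbb E\|B_i\|\ge r(1-q_i)\ln\frac{1-q_i}{\delta+\eta_m}.$$
Sum over $i$, using $(1-q)\ln(1-q)\ge-q$ and $\sum_iq_i=1$. Letting $m\to\infty$ and $r\uparrow R_u(\epsilon)$ proves the lower bound.

Finally, for every $R>R_u(\epsilon)$, dominated convergence provides a finite $D$ with $\mathbb E\,u(\min(RX,D))\le\epsilon$. This $D$ does not depend on $\delta$ or the table, so the two bounds give the asymptotic formula. ∎

### Corollary 1 (streams of instances)

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every algorithm's true utility on the sample is within $\epsilon/4$ of its utility on the distribution.

By monotonicity of $u$,
$$\mathbb E\,u(\min(RX,R))\le\mathbb E[u(RX)\mid X\le1]\le\frac{\epsilon/4}{1-e^{-1}}\le\frac\epsilon2.$$
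The skeptic can therefore use Pairwise Audit on the sample, with tolerance $\epsilon/2$ and $D=R$. Its cost is at most $(n-1)R(L+1)$.

The honest prover reports timed-out runs as $\infty$. All resulting claims of length at most $R$ are true, so the skeptic accepts. Against any prover, the skeptic returns an algorithm that is not $(\epsilon/2)$-optimal on the sample with probability at most $\delta$. Outside the two failure events, any returned algorithm is $\epsilon$-optimal for the distribution. ∎
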